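# Crouzeix–Raviart Approximation of Constrained Dirichlet Boundary Control for the Three-Dimensional Stationary Navier–Stokes Equations at Any Reynolds Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Dirichlet boundary control of the stationary Navier–Stokes equations in a bounded Lipschitz polyhedron of $\mathbb R^3$. The control is penalized in $L_2(\Gamma)$ and takes values in $MK$, where $K$ is a box or another convex body around the origin. The states are very weak solutions. They are discretized by Crouzeix–Raviart elements on quasi-uniform meshes, and the controls by piecewise constants. We assume no smallness, uniqueness or nonsingularity. On bounded sets, every discrete flow is within $O(h^{1/2})$ in $L_2$ of an exact flow with $O(h^{1/2})$-perturbed boundary values, and a converse holds. Consequently, for all but countably many $M$, discrete global minimizers converge along subsequences to global minimizers. For almost every $M$, the optimal values converge with order $1/2$. In convex polyhedra, under a constraint qualification and a second order sufficient condition, the control error is $O(h^{1/2})$.

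**Keywords:** Dirichlet boundary control, Navier–Stokes equations, very weak solution, Crouzeix–Raviart element, control constraints

**AMS subject classification:** 65N30, 65N15, 49M25, 76D55

## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded, connected Lipschitz polyhedron with boundary $\Gamma$ and outer normal $n$. Given $\nu,\alpha>0$ and $f,y_d\in L_2(\Omega)^3$, we minimize
$$J(y,u)=\frac12\int_\Omega|y-y_d|^2\,dx+\frac\alpha2\int_\Gamma|u|^2\,ds \tag{1.1}$$
subject to
$$-\nu\Delta y+(y\cdot\nabla)y+\nabla p=f,\quad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma. \tag{1.2}$$
The control belongs to
$$U_M=\{u\in\mathcal U:\ u(x)\in MK\text{ a.e.}\},\qquad \mathcal U=\Big\{u\in L_\infty(\Gamma)^3:\int_\Gamma u\cdot n\,ds=0\Big\}.$$
Here $M>0$, and $K\subset\mathbb R^3$ is compact and convex with $0$ in its interior. A control may have several states, so the minimum is taken over all pairs that satisfy (1.2). Admissible controls may jump and their states may have infinite energy. Equation (1.2) is therefore understood by transposition.

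For scalar state equations, error estimates with an $L_2(\Gamma)$ control cost are given in [2, 8, 25, 27]. Chowdhury and Garg [11] proposed combining Crouzeix–Raviart states with piecewise constant controls, for the Poisson equation in convex polygons. Their coupling requires an odd number of boundary edges. Chowdhury and Shallu [12] prescribe the control directly through the boundary degrees of freedom, and we do the same. This pair of spaces suits incompressible flow. Taking face means preserves both the pointwise bounds and the flux condition, and does not increase the control cost.

Less is known for flows. The Stokes problem with an $L_2(\Gamma)$ control cost is analysed in [16, 33]. For the Navier–Stokes equations, [18] uses smoother controls, [19] replaces the Dirichlet condition by a penalized one, and [7] treats distributed controls. The error analyses of [7, 18] rest on nonsingularity assumptions in the sense of [5]. Very weak solutions of (1.2) exist for large data [10, 20, 22, 24]. Their finite element approximation has been studied for the Stokes equations [14] and for planar Navier–Stokes flow [3]. We know of no earlier convergence theorem for a discretization of (1.1)–(1.2).

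We prove the following on quasi-uniform meshes, for every viscosity.

- **Two-sided approximation (Theorem 4.5).** Fix a bound on $\|u\|_{L_\infty(\Gamma)}+\|y\|_{L_2(\Omega)}$. Every discrete flow is within $Ch^{1/2}$ in $L_2$ of an exact flow whose boundary values differ by at most $Ch^{1/2}$ in the maximum norm. The converse holds with the boundary values replaced by their face means. Turning points and bifurcation points are included.
- **Global minimizers (Theorem 5.1).** For all but countably many $M$, discrete global minimizers converge strongly, along subsequences, to global minimizers. For almost every $M$, the optimal values differ by $O(h^{1/2})$. A vanishing enlargement of the bounds gives convergence for every $M$.
- **Control error (Theorem 5.2).** If $\Omega$ is convex and a constraint qualification and a second order condition hold, the control converges with order $1/2$. The state may be singular.
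- **Prescribed data (Theorem 4.3).** For bounded boundary data with zero flux through each component of $\Gamma$, discrete solutions exist on fine meshes and converge along subsequences. The lid-driven cavity is an example.

Two ingredients carry the analysis. The first is an $L_4$ error estimate for the Stokes problem with merely bounded boundary data (Theorem 4.1). It is proved by a kick-back argument in the spirit of [29]. The second is that the linearized equation is always onto once the boundary values may vary. This consequence of unique continuation goes back to [28] and was used for Lagrange multipliers in [18]. We show that it survives discretization, uniformly over bounded sets of solutions, and use it in place of nonsingularity. The passage to almost every $M$ resembles Struwe's monotonicity trick [31].

Our constants come from compactness, so their dependence on $\nu$ is not quantified. Unbounded controls, for which $L_2(\Gamma)$ is scaling critical, are not treated.

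## 2 Continuous Problem

The inner products of $L_2(\Omega)$ and $L_2(\Gamma)$ are $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$. We write $\|\cdot\|_{p,D}$ for the norm of $L_p(D)$ and omit $p=2$ and $D=\Omega$. Let $\rho$ be the distance to $\Gamma$ and $r$ the distance to the edges of $\Omega$. Put
$$V=\{v\in H^1_0(\Omega)^3:\operatorname{div}v=0\}.$$
Constants hidden in $\lesssim$ may depend on the data, on the mesh regularity and on bounds fixed in a statement. They never depend on $h$.

### 2.1 The State Equation

For $g\in L_{4/3}(\Omega)^3$, let $\phi_g\in V$ and $\pi_g$, of mean zero, solve $-\Delta\phi_g+\nabla\pi_g=g$. Define the stress and the traction by
$$\tau_g=\nabla\phi_g-\pi_gI,\qquad t_g=\tau_gn.$$
We use three known results.

**(R1)** There is $\beta\in[0,1/2)$ such that
$$\|\tau_g\|_{W^{1,4/3}(\Omega)}\lesssim\|g\|_{4/3},\qquad \|r^\beta\nabla\tau_g\|\lesssim\|r^\beta g\|.$$
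If $\Omega$ is convex, then $\|\tau_g\|_{W^{1,p}(\Omega)}\lesssim\|g\|_p$ for $4/3\le p\le2$. These are cases of the regularity theory in [23, Chapter 11]. It applies because the edge exponents have real part greater than $1/2$ and the vertex exponents have positive real part.

**(R2)** There is $q\in(3,6]$ such that, for $2\le p\le q$, the Stokes problem with zero boundary values maps $W^{-1,p}$ boundedly into $W^{1,p}_0$ [6, 26].

**(R3)** A finite energy solution $w$ of the homogeneous Stokes system satisfies $\|w\|_\infty\lesssim\|w\|_{\infty,\Gamma}$ [24, 30].

For $u\in\mathcal U$, define the Stokes extension $Su\in L_4(\Omega)^3$ by
$$(Su,g)=-\langle u,t_g\rangle\qquad\forall g\in L_{4/3}(\Omega)^3. \tag{2.1}$$
By (R3), weak-$*$ approximation with Lipschitz data, and interior estimates,
$$|Su|+\rho|\nabla Su|\lesssim\|u\|_{\infty,\Gamma}. \tag{2.2}$$
In particular, weak-$*$ convergence $u_k\to u$ implies $Su_k\to Su$ in $L_4$.

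For $a,c\in L_4(\Omega)^3$ and $\psi\in H^1_0(\Omega)^3$, set
$$b(a,c,\psi)=-\int_\Omega c\cdot(a\cdot\nabla)\psi\,dx.$$
Then $b(a,\psi,\psi)=0$ if $\operatorname{div}a=0$. We call $(y,u)$ a *solution* if $u\in\mathcal U$, $v=y-Su\in V$ and
$$\nu(\nabla v,\nabla\psi)+b(y,y,\psi)=(f,\psi)\qquad\forall\psi\in V. \tag{2.3}$$
For $y\in L_4$ this is equivalent to the ultra weak formulation
$$\nu(y,g)+\nu\langle u,t_g\rangle+b(y,y,\phi_g)=(f,\phi_g)\qquad\forall g\in L_{4/3}(\Omega)^3.$$
Let $\mathcal S_B$ be the set of solutions with $\|u\|_{\infty,\Gamma}+\|y\|\le B$, and let $\mathcal Y_B$ be the set of their states.

**Lemma 2.1.** *On $\mathcal S_B$ we have $\|\nabla v\|+\|y\|_\infty\lesssim1$. Every sequence in $\mathcal S_B$ has a subsequence that converges to an element of $\mathcal S_B$, strongly in $L_4$ for the states and weakly-$*$ for the controls.*

*Proof.* Testing (2.3) with $v$ gives
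$$\nu\|\nabla v\|^2\le\|f\|\,\|v\|+\|y\|\,\|Su\|_\infty\|\nabla v\|.$$
Hence $y\otimes y$ is bounded in $L_3$. By (R2), $v$ is bounded in $W^{1,3}$, and then in $W^{1,q}\subset L_\infty$. Compactness follows from (2.2) and Rellich's theorem. ∎

The control $u=0$ has a state with $\|\nabla y\|\lesssim\|f\|$ [32]. By Lemma 2.1, problem (1.1)–(1.2) therefore has a minimizer for every $M$. We denote its optimal value by $m(M)$. The function $m$ is nonincreasing.

### 2.2 The Linearized Equation

For $y\in L_\infty(\Omega)^3$, put $(D_y\psi)_i=\sum_jy_j(\partial_j\psi_i+\partial_i\psi_j)$. Then
$$b(y,\eta,\psi)+b(\eta,y,\psi)=-(\eta,D_y\psi).$$
The linearization of (2.3) with respect to $(v,u)$ is
$$L_y(\xi,z)\psi=\nu(\nabla\xi,\nabla\psi)-(\xi+Sz,D_y\psi).$$
We call a closed subspace $\mathcal Z\subset\mathcal U$ *sufficient at $y$* if $\psi=0$ is the only $\psi\in V$ with $L_y(\xi,z)\psi=0$ for all $(\xi,z)\in V\times\mathcal Z$. The usual nonsingularity assumption says that $\{0\}$ is sufficient.

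The next lemma is a unique continuation result of Fabre–Lebeau type [15]. We include a proof for the form of the first order term that occurs here.

**Lemma 2.2.** *The space $\mathcal U$ is sufficient at every $y\in L_\infty(\Omega)^3$.*

*Proof.* Let $\psi$ be as in the definition and put $g=\nu^{-1}D_y\psi$. Taking $z=0$ gives $\psi=\phi_g$. Taking $\xi=0$ gives $\langle z,t_g\rangle=0$ for all $z\in\mathcal U$, so $t_g$ is a constant multiple of $n$. After adding a constant to the pressure, the traction vanishes. The zero extensions of $\psi$, $\omega=\operatorname{curl}\psi$ and $g$ then satisfy
$$-\Delta\omega=\operatorname{curl}g,\qquad-\Delta\psi=\operatorname{curl}\omega,\qquad|g|\lesssim|\nabla\psi|\quad\text{in }\mathbb R^3. \tag{2.4}$$

For $\kappa\ge1$, write $|w|_\kappa=\|e^{\kappa x_1^2/2}w\|_{\mathbb R^3}$. Let $w\in H^1$ and $H_0,H\in L_2$ have compact support in $\{0\le x_1\le\ell\}$, and let $\Delta w=H_0+\operatorname{div}H$. We claim that, with an absolute constant,
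$$\sqrt\kappa\,|w|_\kappa+(1+\ell\sqrt\kappa)^{-1}|\nabla w|_\kappa\lesssim|H_0|_\kappa+|H|_\kappa. \tag{2.5}$$
For a compactly supported function $\zeta$ of $x_1$ and $c\in\mathbb R$, integration by parts gives
$$|\zeta'+c\zeta|_\kappa^2\ge|(c-\kappa x_1)\zeta|_\kappa^2+\kappa|\zeta|_\kappa^2.$$
Take the Fourier transform in $(x_2,x_3)$, and let $k$ be the modulus of the frequency. The function $\zeta=\hat w'+k\hat w-\hat H_1$ satisfies $|\zeta'-k\zeta|\le|\hat H_0|+2k|\hat H|$ pointwise. The inequality with $c=-k$ therefore gives
$$|\hat w'+k\hat w|_\kappa\lesssim|\hat H_0|_\kappa+|\hat H|_\kappa.$$
Applied to $\hat w$ with $c=k$, it gives
$$\sqrt\kappa\,|\hat w|_\kappa\le|\hat w'+k\hat w|_\kappa,\qquad k|\hat w|_\kappa\le(1+\ell\sqrt\kappa)\,|\hat w'+k\hat w|_\kappa.$$
Plancherel's theorem proves (2.5).

Suppose $\psi\ne0$. Translate so that the maximum of $x_1$ on $\operatorname{supp}\psi$ is a small number $\ell>0$. Let $\chi(x_1)$ be smooth, zero for $x_1\le0$ and one for $x_1\ge\ell/2$. Apply (2.5) to $\chi\omega$ and then to $\chi\psi$. All commutator terms are supported in $\{0\le x_1\le\ell/2\}$, so (2.4) yields
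$$|\chi\nabla\psi|_\kappa\le C(\kappa^{-1/2}+\ell)\,|\chi\nabla\psi|_\kappa+C'\sqrt\kappa\,e^{\kappa\ell^2/8}.$$
Here $C$ depends only on $\|y\|_\infty/\nu$, and $C'$ is independent of $\kappa$. Choose $\ell\le1/(4C)$ and let $\kappa\to\infty$. Then $\psi=0$ for $x_1>\ell/2$, a contradiction. ∎

### 2.3 Optimality System and Regularity of the Optimal Control

This subsection is used only in Theorem 5.2, and here $\Omega$ is convex. By (R1) and the trace embedding $W^{1,3/2}(\Omega)\to L_2(\Gamma)$, formula (2.1) extends $S$ to data in $L_2(\Gamma)^3$ with zero flux. The extension is bounded into $L_3$ and compact into $L_2$.

Let $(\bar y,\bar u)$ be a solution with $\bar u\in U_M$. The optimality system asks for $\bar\phi\in V$ and $c_0\in\mathbb R$ such that
$$\bar\phi=\phi_{\bar g},\qquad\nu\bar g=\bar y-y_d+D_{\bar y}\bar\phi, \tag{2.6}$$
$$\mu:=\alpha\bar u-\nu t_{\bar g}-c_0n,\qquad\mu(x)\cdot(k-\bar u(x))\ge0\quad\forall k\in MK,\ \text{a.e. }x\in\Gamma. \tag{2.7}$$
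Thus $\bar u$ is the pointwise projection of $(\nu t_{\bar g}+c_0n)/\alpha$ onto $MK$. Since $\bar g\in L_2$, we have $\tau_{\bar g}\in H^1(\Omega)$. Hence $\bar u$ and $\mu$ belong to $H^{1/2}$ on each face of $\Omega$. They may jump across the edges.

We shall use two hypotheses.

**(H1)** For some $\delta_0>0$, the space $\mathcal Z$ of all $z\in\mathcal U$ that vanish where $\operatorname{dist}(\bar u,\partial(MK))\le\delta_0$ is sufficient at $\bar y$.

**(H2)** The system (2.6)–(2.7) holds, and
$$Q(\eta,z):=\|\eta\|^2+\alpha\|z\|_\Gamma^2-2b(\eta,\eta,\bar\phi)>0$$
for every nonzero critical pair. Here $(\eta,z)$ is critical if:

- $z$ lies in the $L_2(\Gamma)$-closure of $\bigcup_{s>0}s(U_M-\bar u)$ and $\langle\mu,z\rangle=0$;
- $\eta=\xi+Sz$ with $\xi\in V$ and $L_{\bar y}(\xi,z)=0$.

The form $Q$ is well defined because $\eta\in L_3$ and $\nabla\bar\phi\in L_6$. Condition (H1) holds if $\bar y$ is nonsingular. By Lemma 2.2, it also holds if $\bar u$ stays away from the bounds.

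## 3 Preliminaries

Let $\mathcal T_h$ be a shape regular, quasi-uniform family of conforming tetrahedral meshes with maximal diameter $h$. Throughout, $h$ is sufficiently small. We use the following notation.

- $W_h$ is the space of Crouzeix–Raviart vector fields [13], and $W_h^0$ is the subspace with zero means on the boundary faces.
- $\nabla_h$ is the elementwise gradient, and $\|w\|_h=\|\nabla_hw\|$.
- $X_h=\{w\in W_h:\operatorname{div}_hw=0\}$ and $V_h=X_h\cap W_h^0$.
- $P_h$ takes means over the boundary faces, and $U_h=P_h\mathcal U\subset\mathcal U$.
- $I_h$ is the interpolation that preserves face means. Thus $\nabla_hI_h\phi$ is the elementwise mean of $\nabla\phi$, and $I_hV\subset V_h$.

### 3.1 Raviart–Thomas and Enrichment Operators

Let $\Pi_hw$ be the lowest order Raviart–Thomas field with the same face fluxes as $w\in W_h$. For $w\in X_h$ it is exactly divergence free.

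The enrichment $A_hw$ is continuous and piecewise linear. At an interior vertex, its value is the average of the values of $w$ there. At a boundary vertex, it is the average of the means of $w$ over the adjacent boundary faces. Then $A_hW_h^0\subset H^1_0(\Omega)^3$.

The standard averaging estimates [4] and inverse estimates give, for $1\le p\le\infty$,
$$\|w-A_hw\|_p+\|w-\Pi_hw\|_p+h\|\nabla A_hw\|_p\lesssim h\|\nabla_hw\|_p\lesssim\|w\|_p. \tag{3.1}$$
For $v\in W_h^0$ and $\phi\in H^1_0(\Omega)^3$ they give
$$\|v-A_hv\|_h\lesssim\|v-\phi\|_h,\qquad\|v\|_6+h^{3/4}\|\nabla_hv\|_4\lesssim\|v\|_h. \tag{3.2}$$

We use two standard consequences without further comment.

- If $v_h\in V_h$ is bounded and $h\to0$, there is $v\in V$ such that, along a subsequence, $v_h$, $A_hv_h$ and $\Pi_hv_h$ tend to $v$ in $L_4$, while $\nabla_hv_h$ and $\nabla A_hv_h$ tend weakly to $\nabla v$.
- If $\psi\in V$, then $\nabla_hI_h\psi$ and $\nabla A_hI_h\psi$ tend to $\nabla\psi$ in $L_2$.

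The discrete convection form is
$$b_h(a,c,\psi)=b(\Pi_ha,A_hc,A_h\psi),\qquad a,c\in X_h,\ \psi\in V_h.$$
The use of $\Pi_h$ follows [21]. The form satisfies
$$b_h(a,\psi,\psi)=0,\qquad|b_h(a,c,\psi)|\lesssim\|a\|_p\|c\|_{p^*}\|\psi\|_h\quad\Big(\tfrac1p+\tfrac1{p^*}=\tfrac12\Big). \tag{3.3}$$

### 3.2 Consistency

**Lemma 3.1.** *Let $g\in L_{4/3}(\Omega)^3$, and let $w\in X_h$ have boundary face means $u_h$. Then*
$$\big|(g,w)-(\nabla_hw,\nabla_hI_h\phi_g)+\langle u_h,t_g\rangle\big|\lesssim h\int_\Omega|\nabla\tau_g|\,|\nabla_hw|\,dx.$$

*Proof.* Integrate $g=-\operatorname{div}\tau_g$ against $w$ by parts on each element. Since $\operatorname{div}_hw=0$, the volume terms give $(\nabla_hw,\nabla_hI_h\phi_g)$.

On each face $F$ of an element $T$, write $w=w_F+(w-w_F)$, where $w_F$ is the face mean. The terms with $w_F$ cancel on interior faces and give $-\langle u_h,t_g\rangle$ on $\Gamma$. In the other terms we may subtract from $\tau_g$ its mean $\tau_T$ over $T$. They are bounded using $|w-w_F|\le h|\nabla w|$ and
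$$\|\tau_g-\tau_T\|_{1,F}\lesssim\|\nabla\tau_g\|_{1,T}.\qquad∎ \tag{3.4}$$

For $\Phi\in H^{-1}(\Omega)^3$, define $G\Phi\in V$ and $G_h\Phi\in V_h$ by
$$\nu(\nabla G\Phi,\nabla\psi)=\Phi(\psi)\quad\forall\psi\in V,\qquad\nu(\nabla_hG_h\Phi,\nabla_h\psi)=\Phi(A_h\psi)\quad\forall\psi\in V_h.$$

**Lemma 3.2.** *We have $\|G\Phi-G_h\Phi\|_4\lesssim h^{1/4}\|\Phi\|_{H^{-1}}$ and $\|G\Phi-G_h\Phi\|\lesssim h^{1/2}\|\Phi\|_{H^{-1}}$.*

*Proof.* Given $g$, let $\phi_h\in V_h$ satisfy $(\nabla_h\phi_h,\nabla_h\psi)=(g,\psi)$ for all $\psi\in V_h$. Then
$$\nu(g,G\Phi-G_h\Phi)=\Phi(\phi_g-A_h\phi_h).$$
Put $\Theta^2=\sum_T\|\nabla\tau_g\|^2_{6/5,T}$. Lemma 3.1 and the Sobolev–Poincaré inequality give $\|\phi_g-\phi_h\|_h\lesssim\Theta$. By (3.2), $\|\nabla(\phi_g-A_h\phi_h)\|\lesssim\Theta$ as well.

Hölder's inequality and $\|r^{-\beta}\|_{3,T}\lesssim h^{1-\beta}$ give
$$\Theta\lesssim h^{1/4}\|\nabla\tau_g\|_{4/3},\qquad\Theta\lesssim h^{1-\beta}\|r^\beta\nabla\tau_g\|.$$
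Both claims follow from (R1) by duality. ∎

## 4 Crouzeix–Raviart Analysis of the State Equations

### 4.1 The Stokes Problem with Bounded Boundary Data

For $u\in\mathcal U$, let $S_hu\in X_h$ have boundary face means $P_hu$ and satisfy $(\nabla_hS_hu,\nabla_h\psi)=0$ for all $\psi\in V_h$. It exists by the inf-sup condition. For $y\in L_4$ and $w\in X_h$, put
$$d_p(y,w)=\|y-w\|_p+h\|\nabla_hw\|_p.$$
By (3.1), this quantity also bounds $\|y-A_hw\|_p$ and $\|y-\Pi_hw\|_p$, up to a constant.

**Theorem 4.1.** *For every $u\in\mathcal U$,*
$$d_4(Su,S_hu)\lesssim h^{1/4}\|u\|_{\infty,\Gamma},\qquad d_2(Su,S_hu)\lesssim h^{1/2}\|u\|_{\infty,\Gamma}.$$

*Proof.* Let $\|u\|_{\infty,\Gamma}=1$, $w=Su$, $w_h=S_hu$ and $e=w-w_h$. We treat two norms at once:

- $\|\cdot\|_*=\|\cdot\|_4$, with $\gamma=1/4$;
- $\|\cdot\|_*=\|r^{-\beta}\cdot\|$, with $\gamma=1/2$.

The second norm dominates the $L_2$ norm. Since $2\beta<1$, in both cases the indicator function of $\{\rho\le\ell\}$ has norm $\lesssim\ell^\gamma$. A dyadic sum gives
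$$\|\min(1,\ell/\rho)\|_*\lesssim\ell^\gamma. \tag{4.1}$$

*Step 1: duality.* By (2.1), Lemma 3.1 and (3.4),
$$|(g,e)|\lesssim\|t_g-P_ht_g\|_{1,\Gamma}+h\int_\Omega|\nabla\tau_g||\nabla_hw_h|\lesssim\int_\Omega|\nabla\tau_g|\big(\mathbf 1_{\{\rho\le h\}}+h|\nabla_hw_h|\big).$$
By (R1), $\nabla\tau_g$ is bounded by $g$ in the dual norm of $\|\cdot\|_*$. Therefore
$$\|e\|_*\lesssim h^\gamma+h\|\nabla_hw_h\|_*. \tag{4.2}$$

*Step 2: a local estimate.* Let $\ell=Nh$, where $N\ge1$ will be fixed later. Hidden constants do not depend on $N$. Choose a maximal $\ell$-separated set of points $x_j\in\Omega$, and put $O_j=\Omega\cap B(x_j,\ell)$.

As $\Omega$ is Lipschitz, there are domains $D_j$ with
$$\Omega\cap B(x_j,4\ell)\subset D_j\subset\Omega\cap B(x_j,C\ell),$$
each star-shaped with respect to a ball of radius comparable to $\ell$. On them the divergence has uniformly bounded right inverses. Call $j$ *interior* if $\rho(x_j)\ge8\ell$, and in that case take $D_j=B(x_j,4\ell)$.

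There is a piecewise constant pressure $p_h$ such that $\sigma_h=\nabla_hw_h-p_hI$ is orthogonal to $\nabla_hW_h^0$. Using $I_h$, we see that $\sigma_h$ is also orthogonal to $\nabla H^1_0(\Omega)^3$. Hence, after subtracting from $p_h$ a constant that depends on $j$,
$$\|\sigma_h\|_{D_j}\lesssim\|\nabla_hw_h\|_{D_j}.$$

Let $\chi\ge0$ equal one on $B(x_j,2\ell)$ and vanish outside $B(x_j,3\ell)$, with $|\nabla\chi|\lesssim\ell^{-1}$. Put $c=w(x_j)$ for interior $j$ and $c=0$ otherwise. Let $\psi\in W_h^0$ agree with $\chi(w_h-c)$ at the barycentres of the interior faces. If $\chi_T$ is the value of $\chi$ at the barycentre of $T$, a comparison of nodal values gives
$$\|\nabla\psi-\chi_T\nabla w_h\|_T\lesssim\ell^{-1}\|w_h-c\|_T+h^{1/2}.$$
The last term is needed only for elements of $D_j$ with a boundary face. There are $O(N^2)$ of these, and none if $j$ is interior.

We have $(\sigma_h,\nabla_h\psi)=0$ and $\sigma_h:\nabla_hw_h=|\nabla_hw_h|^2$. Moreover, (2.2) gives $|w-c|\lesssim\min(1,\ell/\rho)$ on $D_j$. It follows that
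$$\|\nabla_hw_h\|^2_{O_j}\lesssim\ell^{-1}\|\nabla_hw_h\|_{D_j}\|E\|_{D_j},\qquad E:=|e|+N^{1/2}\min(1,\ell/\rho). \tag{4.3}$$

*Step 3: summation.* In the two cases, respectively, define
$$[\xi]=\Big(\sum_j\|\xi\|^4_{O_j}\Big)^{1/4},\qquad[\xi]=\Big(\sum_j(\ell+r(x_j))^{-2\beta}\|\xi\|^2_{O_j}\Big)^{1/2}.$$
Each $D_j$ is covered by boundedly many sets $O_k$ with comparable weights. Thus (4.3) and the Cauchy–Schwarz inequality give $[\nabla_hw_h]\lesssim\ell^{-1}[E]$.

Since $\nabla_hw_h$ is piecewise constant, in the first case
$$\|\nabla_hw_h\|_*\lesssim h^{-3/4}[\nabla_hw_h],\qquad[E]\lesssim\ell^{3/4}\|E\|_*.$$
In the second case $\int_Tr^{-2\beta}\lesssim|T|(h+\min_Tr)^{-2\beta}$, so
$$\|\nabla_hw_h\|_*\lesssim N^\beta[\nabla_hw_h],\qquad[E]\lesssim\|E\|_*.$$
In both cases, (4.1) yields
$$h\|\nabla_hw_h\|_*\lesssim N^{-1/4}\|E\|_*\lesssim N^{-1/4}\|e\|_*+Nh^\gamma.$$
Insert (4.2) and fix $N$ large enough to absorb the first term. ∎

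Let $y=Su+G\Phi$ and $\tilde y=S_hu+G_h\Phi$. Theorem 4.1, Lemma 3.2 and (3.2) give
$$h^{-1/4}d_4(y,\tilde y)+h^{-1/2}d_2(y,\tilde y)\lesssim\|u\|_{\infty,\Gamma}+\|\Phi\|_{H^{-1}}. \tag{4.4}$$

### 4.2 Existence and Compactness of Discrete Flows

A *discrete solution* is a pair $(y_h,u_h)\in X_h\times U_h$ such that $y_h$ has boundary face means $u_h$ and
$$\nu(\nabla_hy_h,\nabla_h\psi)+b_h(y_h,y_h,\psi)=(f,A_h\psi)\qquad\forall\psi\in V_h. \tag{4.5}$$
This is equivalent to the mixed system with piecewise constant pressures. Let $\mathcal S_{B,h}$ be the set of discrete solutions with $\|u_h\|_{\infty,\Gamma}+\|y_h\|\le B$.

**Lemma 4.2.** *On $\mathcal S_{B,h}$ we have $\|y_h-S_hu_h\|_h+\|y_h\|_6\lesssim1$. Every sequence of such pairs with $h\to0$ has a subsequence for which $u_h\to u$ weakly-$*$ and $d_4(y,y_h)\to0$, with $(y,u)\in\mathcal S_B$.*

*Proof.* Put $w_h=S_hu_h$ and $v_h=y_h-w_h$. Let $\bar w$ be the elementwise mean of $Su_h$, which is bounded by (2.2). An inverse estimate and Theorem 4.1 give
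$$\|w_h-\bar w\|_6\lesssim h^{-1/4}d_4(Su_h,w_h)\lesssim1.$$
So $w_h$ is bounded in $L_6$, and $v_h$ is bounded in $L_2$. Testing (4.5) with $v_h$ and using (3.3) gives
$$\|v_h\|_h\lesssim1+\|y_h\|_4\lesssim1+\|v_h\|^{1/4}\|v_h\|_h^{3/4}.$$
This proves the bounds.

Along a subsequence, $u_h\to u$ weakly-$*$ and $v_h\to v\in V$ as in Section 3.1. Theorem 4.1 gives $d_4(Su+v,y_h)\to0$. Testing (4.5) with $I_h\psi$ and passing to the limit gives (2.3). ∎

In the control problem, the cost supplies the bound on $\|y_h\|$. For prescribed boundary data we obtain it from Leray's contradiction argument, in the form of [1].

**Theorem 4.3.** *For each $M$ there are $B,h_0>0$ with the following property. Let $h\le h_0$, and let $u_h\in U_M\cap U_h$ have zero flux through every component of $\Gamma$. Then (4.5) has a solution, and all its solutions belong to $\mathcal S_{B,h}$.*

*Proof.* Multiply $b_h$ in (4.5) by $\lambda\in[0,1]$. By the Brouwer degree, it suffices to bound $\theta_h=\|y_h-S_hu_h\|_h$ uniformly in $\lambda$, $u_h$ and small $h$.

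Suppose that $\theta_h\to\infty$ along a sequence with $h\to0$. We may assume that the parameters converge to some $\lambda$, that $u_h\to u$ weakly-$*$, and that $\hat v_h=(y_h-S_hu_h)/\theta_h\to v\in V$. Testing with $\hat v_h/\theta_h$ and with $I_h\psi/\theta_h^2$ gives in the limit
$$\nu=\lambda\big(Su,(v\cdot\nabla)v\big),\qquad\lambda\,b(v,v,\psi)=0\quad\forall\psi\in V.$$
Thus $\lambda>0$ and $(v\cdot\nabla)v=\nabla p$ for some $p\in W^{1,3/2}(\Omega)$.

Hardy's inequality gives $\int_\Omega|\nabla p|/\rho<\infty$. After a local bi-Lipschitz flattening of $\Gamma$, the gradient of $p$ therefore tends to zero in $L_1$ on a sequence of slices approaching the boundary. So the trace of $p$ is constant on each component of $\Gamma$. Now (2.1) with $g=\nabla p$ gives $(Su,\nabla p)=\langle u,pn\rangle=0$. This contradicts $\nu>0$. ∎

Apply this with $u_h=P_hu$ for a fixed $u\in\mathcal U$ with zero flux through each component. By Lemma 4.2, the discrete flows converge in $L_4$, along subsequences, to solutions with boundary value $u$.

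### 4.3 Two-Sided Approximation of the Solution Set

In this subsection $h=0$ denotes the continuous problem. Thus $V_0=V$, $S_0=S$ and $b_0=b$, the operators $A_0,\Pi_0,I_0,P_0$ are identities, and $d_4$ is the $L_4$ distance.

For $h\ge0$ and $\tilde y=S_hu+\tilde v$ with $u\in\mathcal U$ and $\tilde v\in V_h$, define the residual $R\in V_h'$ by
$$R(\psi)=\nu(\nabla_h\tilde v,\nabla_h\psi)+b_h(\tilde y,\tilde y,\psi)-(f,A_h\psi).$$

**Lemma 4.4.** *Let $\mathcal Y\subset L_\infty(\Omega)^3$ be compact in $L_4$, and let $\mathcal Z$ be sufficient at every point of $\mathcal Y$. There are $\varepsilon,C>0$ with the following property. Suppose that*
$$0\le h\le\varepsilon,\qquad\min_{y\in\mathcal Y}d_4(y,\tilde y)\le\varepsilon,\qquad\|R\|_{V_h'}\le\varepsilon.$$
*Then there is $(\xi,z)\in V_h\times\mathcal Z$ such that $(\tilde y+\xi+S_hz,\ P_h(u+z))$ is a solution at level $h$, and*
$$\|\xi\|_h+\|z\|_{\infty,\Gamma}\le C\|R\|_{V_h'}.$$

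*Proof.* Write $\eta=\xi+S_hz$ and define $\tilde L:V_h\times\mathcal Z\to V_h'$ by
$$\tilde L(\xi,z)\psi=\nu(\nabla_h\xi,\nabla_h\psi)+b_h(\tilde y,\eta,\psi)+b_h(\eta,\tilde y,\psi).$$
We claim that $\|\tilde L^*\psi\|\gtrsim\|\psi\|_h$ uniformly, if $\varepsilon$ is small.

Otherwise there are $h_k\to0$, functions $\tilde y_k$ with $d_4(y,\tilde y_k)\to0$ for some $y\in\mathcal Y$, and $\psi_k\in V_{h_k}$ of norm one with $\tilde L_k^*\psi_k\to0$. Along a subsequence, $\psi_k\to\psi\in V$ in $L_4$, with weak convergence of the gradients.

Fix $(\xi,z)\in V\times\mathcal Z$ and evaluate at $(I_{h_k}\xi,z)$. By Theorem 4.1, the limit is $L_y(\xi,z)\psi=0$. Sufficiency gives $\psi=0$. Evaluating at $(\psi_k,0)$ now yields
$$\nu\le o(1)+C\|\tilde y_k\|_4\|\psi_k\|_4\to0,$$
a contradiction.

By duality, $\tilde L$ is onto, and preimages can be chosen with a uniform bound. The equation to be solved is
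$$\tilde L(\xi,z)+b_h(\eta,\eta,\cdot)=-R.$$
By (3.2), (3.3) and Theorem 4.1, its quadratic term has Lipschitz constant $O(s)$ on the ball of radius $s$, uniformly in $h$. Graves' theorem [17] gives a solution with the stated bound. ∎

**Theorem 4.5.** *For each $B$ there are $C,h_0>0$ such that the following statements hold for $h\le h_0$.*

*(a) For every $(y,u)\in\mathcal S_B$ there is a discrete solution $(y_h,u_h)$ with*
$$\|u_h-P_hu\|_{\infty,\Gamma}+d_2(y,y_h)\le Ch^{1/2}.$$

*(b) For every $(y_h,u_h)\in\mathcal S_{B,h}$ there is a solution $(y,u)$ with*
$$\|u_h-u\|_{\infty,\Gamma}+d_2(y,y_h)\le Ch^{1/2}.$$

*Proof.* By Lemmas 2.1 and 2.2, Lemma 4.4 applies with $\mathcal Y=\mathcal Y_B$ and $\mathcal Z=\mathcal U$.

(a) Put $\Phi=f-b(y,y,\cdot)$, so that $y=Su+G\Phi$. Let $\tilde y=S_hu+G_h\Phi$. Its residual is
$$R(\psi)=b(\Pi_h\tilde y,A_h\tilde y,A_h\psi)-b(y,y,A_h\psi).$$
By (4.4) and Lemma 2.1,
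$$\|R\|_{V_h'}\lesssim\|y\|_\infty\,d_2(y,\tilde y)+d_4(y,\tilde y)^2\lesssim h^{1/2}.$$
Lemma 4.4 and (4.4) prove (a).

(b) Put $\Phi=f-b(\Pi_hy_h,A_hy_h,\cdot)$, which is bounded in $H^{-1}$ by Lemma 4.2. Then $y_h=S_hu_h+G_h\Phi$. Let $\tilde y=Su_h+G\Phi$. By (4.4),
$$d_4:=d_4(\tilde y,y_h)\lesssim h^{1/4},\qquad d_2:=d_2(\tilde y,y_h)\lesssim h^{1/2}.$$
The residual of $\tilde y$ in the continuous equation is
$$R=b(\tilde y,\tilde y,\cdot)-b(\Pi_hy_h,A_hy_h,\cdot),$$
and its norm is $\lesssim h^{1/4}$.

By Lemma 4.2, the $L_4$ distance from $\tilde y$ to $\mathcal Y_B$ tends to zero uniformly as $h\to0$. Lemma 4.4 at level zero therefore gives a state $y^\circ\in\mathcal Y_{B+1}$ with $\|y^\circ-\tilde y\|_4\lesssim h^{1/4}$. Since $\|y^\circ\|_\infty\lesssim1$, the bound on the residual improves to
$$\|R\|_{V'}\lesssim\|y^\circ\|_\infty d_2+\|y^\circ-\tilde y\|_4\,d_4+d_4^2\lesssim h^{1/2}.$$
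A second application of Lemma 4.4 proves (b). ∎

## 5 Discrete Control Problem and Error Estimates

The discrete control problem is to minimize $J(y_h,u_h)$ over all discrete solutions with $u_h\in U_M\cap U_h$. We denote its optimal value by $m_h(M)$.

By (3.3) and Brouwer's theorem, $u_h=0$ has a discrete state with $\|y_h\|_h\lesssim\|f\|$. Hence $m_h(M)\lesssim1$. The admissible pairs form a closed subset of a finite dimensional space and $J$ is coercive, so minimizers exist.

We say that *the discrete minimizers converge* if every sequence of discrete global minimizers with $h\to0$ has a subsequence that converges in $L_4(\Omega)^3\times L_2(\Gamma)^3$ to a global minimizer of (1.1)–(1.2).

**Theorem 5.1.** *Let $0<M_0<M_1$. There are $C,h_0>0$ such that, for $M\in[M_0,M_1]$ and $h\le h_0$,*
$$m(M+Ch^{1/2})-Ch^{1/2}\le m_h(M)\le m(M-Ch^{1/2})+Ch^{1/2}. \tag{5.1}$$
*Moreover:*

*(i) For almost every $M>0$ there is $C_M$ such that $|m(M)-m_h(M)|\le C_Mh^{1/2}$ for small $h$.*

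*(ii) If $m$ is continuous at $M$, the discrete minimizers converge. This covers all but countably many $M$.*

*(iii) Let $M>0$ be arbitrary, and let $M_h\to M$ with $h^{-1/2}(M_h-M)\to+\infty$. If the discrete problems use the bound $M_h$, their minimizers converge to global minimizers for the bound $M$.*

*Proof.* All continuous and discrete minimizers with bound at most $M_1$ lie in $\mathcal S_B$ or $\mathcal S_{B,h}$ for one fixed $B$. Since $K$ is convex and contains a ball $B(0,c)$,
$$M'K+B(0,cs)\subset(M'+s)K\qquad(M',s>0).$$

Let $(y,u)$ be a minimizer for the bound $M'=M-Ch^{1/2}$. Then $P_hu\in U_{M'}$ and $\|P_hu\|_\Gamma\le\|u\|_\Gamma$. If $C$ is large enough, the pair from Theorem 4.5(a) is admissible for the bound $M$. Its cost is at most $m(M')+Ch^{1/2}$. This proves the upper bound in (5.1). The lower bound follows in the same way by applying Theorem 4.5(b) to a discrete minimizer.

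The monotone function $m$ has a finite derivative almost everywhere. At such a point, (5.1) gives (i).

In cases (ii) and (iii), the upper bound in (5.1) shows that the discrete optimal values have upper limit at most $m(M)$. Let $(\bar y_h,\bar u_h)$ be discrete minimizers. By Lemma 4.2, a subsequence converges to a solution $(y,u)$, in $L_4$ for the states and weakly-$*$ for the controls. The limit satisfies $u\in U_M$, and
$$m(M)\le J(y,u)\le\liminf J(\bar y_h,\bar u_h)\le\limsup J(\bar y_h,\bar u_h)\le m(M).$$
So $(y,u)$ is a global minimizer and $\|\bar u_h\|_\Gamma\to\|u\|_\Gamma$. The controls therefore converge strongly. ∎

We finish with the error estimate for the control. The contradiction argument follows the pattern of [9].

**Theorem 5.2.** *Let $\Omega$ be convex, and let $(\bar y,\bar u)$ satisfy (H1) and (H2). There are a closed ball $\mathcal O\subset L_2(\Omega)^3\times L_2(\Gamma)^3$ centred at $(\bar y,\bar u)$ and $C,h_0>0$ with the following property. For $h\le h_0$, the discrete problem restricted to $\mathcal O$ has a minimizer, and every such minimizer satisfies*
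$$\|\bar u-\bar u_h\|_\Gamma+\|\bar y-\bar y_h\|\le Ch^{1/2}. \tag{5.2}$$
*If $(\bar y,\bar u)$ is the unique global minimizer, then (5.2) holds for all discrete global minimizers when $h$ is small.*

*Proof. Step 1: a comparison pair.* Repeat the proof of Theorem 4.5(a) with $\mathcal Y=\{\bar y\}$ and the space $\mathcal Z$ of (H1). This gives a discrete solution $(\hat y_h,\hat u_h)$ with
$$\hat u_h=P_h(\bar u+z^h),\qquad z^h\in\mathcal Z,\qquad\|z^h\|_{\infty,\Gamma}+d_2(\bar y,\hat y_h)\lesssim h^{1/2}.$$
For small $h$ we have $\bar u+z^h\in U_M$, so the pair is admissible. The regularity in Section 2.3 gives
$$\|\bar u-P_h\bar u\|_\Gamma+\|\mu-P_h\mu\|_\Gamma\lesssim h^{1/2}.$$
Also, $\mu$ vanishes wherever $z^h\ne0$. Hence
$$\|\hat u_h-\bar u\|_\Gamma\lesssim h^{1/2},\qquad\langle\mu,\hat u_h-\bar u\rangle=\langle P_h\mu-\mu,\ \bar u-P_h\bar u+z^h\rangle\lesssim h. \tag{5.3}$$

It suffices to prove (5.2) for all admissible discrete pairs $(y_h,u_h)$ near $(\bar y,\bar u)$ with $J(y_h,u_h)\le J(\hat y_h,\hat u_h)$. If this fails, there is a sequence of such pairs with $h\to0$ and
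$$\delta:=\|y_h-\hat y_h\|+\|u_h-\hat u_h\|_\Gamma\to0,\qquad h^{1/2}/\delta\to0.$$
Put $\eta_h=(y_h-\hat y_h)/\delta$, $z_h=(u_h-\hat u_h)/\delta$ and $\xi_h=\eta_h-S_hz_h$.

*Step 2: compactness.* Extend $z_h$ by zero interior degrees of freedom and correct the divergence by the inf-sup condition. This gives $\|S_hz_h\|_h\lesssim h^{-1/2}$. Lemma 3.1 and (R1) then yield
$$\|Sz_h-S_hz_h\|\lesssim h^{1/2},\qquad\|Sz_h-S_hz_h\|_3\lesssim h\|\nabla_hS_hz_h\|_3\lesssim1.$$
Subtracting the two discrete state equations gives
$$\nu(\nabla_h\eta_h,\nabla_h\psi)+b_h(\hat y_h,\eta_h,\psi)+b_h(\eta_h,y_h,\psi)=0\qquad\forall\psi\in V_h. \tag{5.4}$$
Both states are bounded in $L_6$ by Lemma 4.2. Testing with $\xi_h$ gives
$$\|\xi_h\|_h\lesssim\|\eta_h\|_3\lesssim1+\|\xi_h\|^{1/2}\|\xi_h\|_h^{1/2}.$$
Since $\xi_h$ is bounded in $L_2$, we obtain
$$\|\xi_h\|_h+\|\eta_h\|_3+h^{1/2}\|\eta_h\|_h\lesssim1. \tag{5.5}$$

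Along a subsequence, $z_h\to z$ weakly in $L_2(\Gamma)$ and $\xi_h\to\xi\in V$. The functions $\eta_h$, $A_h\eta_h$ and $\Pi_h\eta_h$ tend to $\eta=\xi+Sz$ in $L_p$ for every $p<3$. Passing to the limit in (5.4), with interpolants of smooth test functions, gives $L_{\bar y}(\xi,z)=0$.

*Step 3: expansion of the cost.* Let $\phi_h=I_h\bar\phi$. Then $\|\nabla A_h\phi_h\|_6\lesssim1$ and $\|\nabla(A_h\phi_h-\bar\phi)\|\lesssim h$. Together with (3.1), (5.5) and $d_2(\bar y,\hat y_h)\lesssim h^{1/2}$, this gives
$$b_h(\hat y_h,\eta_h,\phi_h)+b_h(\eta_h,\hat y_h,\phi_h)=-(\eta_h,D_{\bar y}\bar\phi)+O(h^{1/2}).$$
Use (2.6), Lemma 3.1 with $g=\bar g$, and (5.4) with $\psi=\phi_h$. The result is
$$(\bar y-y_d,\eta_h)=-\nu\langle t_{\bar g},z_h\rangle-\delta\,b_h(\eta_h,\eta_h,\phi_h)+O(h^{1/2}).$$

Put
$$Q_h=\|\eta_h\|^2+\alpha\|z_h\|_\Gamma^2-2b_h(\eta_h,\eta_h,\phi_h).$$
Expand $J$ at $(\hat y_h,\hat u_h)$ and use $\langle n,z_h\rangle=0$ and (5.3):
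$$0\ge J(y_h,u_h)-J(\hat y_h,\hat u_h)\ge\langle\mu,u_h-\bar u\rangle+\frac{\delta^2}2Q_h-C(h^{1/2}\delta+h).$$
The first term on the right is nonnegative by (2.7), and $Q_h$ is bounded. Therefore
$$0\le\langle\mu,u_h-\bar u\rangle\lesssim\delta^2,\qquad\limsup Q_h\le0.$$

By (5.3), $z$ is also the weak limit of $(u_h-\bar u)/\delta$. So $(\eta,z)$ is critical. Since $\nabla A_h\phi_h\to\nabla\bar\phi$ in $L_5$, we have $b_h(\eta_h,\eta_h,\phi_h)\to b(\eta,\eta,\bar\phi)$. Hence $Q(\eta,z)\le0$, and (H2) forces $(\eta,z)=0$. Then $\|\eta_h\|\to0$, and $\limsup Q_h\le0$ gives $\|z_h\|_\Gamma\to0$. This contradicts $\|\eta_h\|+\|z_h\|_\Gamma=1$ and proves (5.2).

Finally, suppose that $(\bar y,\bar u)$ is the unique global minimizer. The comparison pair gives $\limsup m_h(M)\le m(M)$. As in the proof of Theorem 5.1, all discrete global minimizers then converge to $(\bar y,\bar u)$, so they lie in $\mathcal O$ for small $h$. ∎
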